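# Optimal Aggregation for Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sparse aggregation of a finite dictionary from indirect Gaussian observations. The known oracle inequalities with rate $1/n$ require the dictionary to lie in the range of the adjoint operator. We show that half of this regularity is enough once the aggregate is corrected at high frequencies, and we give the necessary and sufficient condition. The degree of ill-posedness is unrestricted. We also compute the exact minimax price of linear aggregation, and the minimax rates of sparse aggregation under Hölder source conditions.

## Introduction

We want to estimate an element $x^*$ of a Hilbert space $\mathcal X$ from the observation

$$Y=Fx^*+n^{-1/2}\xi, \tag{1}$$

where $F$ is a known compact linear operator and $\xi$ is a Gaussian white noise. We are given a dictionary $\mathcal C=\{x_1,\dots,x_M\}$, for instance estimators computed on another sample. The goal is to do almost as well as the best combination $x_\lambda=\sum_m\lambda_mx_m$ with at most $s$ nonzero coefficients, with no assumption on $x^*$.

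With direct observations, the optimal excess risk is of order $s\log(eM/s)/n$ [16, 15]. Extensions to affine estimators are given in [8, 3, 13]. For inverse problems, Hebiri, Loubes and Rochet [9] use a Lasso with weights $\sigma_m=\|(F^\star F)^{-1/2}x_m\|$. Under a restricted eigenvalue assumption with constants $\phi(\cdot)$, their Theorem 2.1 bounds its risk by

$$\inf_{|S|\le s}\Big\{\|x_\lambda-x^*\|^2+\frac{25\log(M^2n)}{2n\,\phi^2(|S|)}\sum_{m\in S}\sigma_m^2\Big\}+\frac{4\|x^*\|^2+12b_{\max}^{-2}}{Mn}+\frac{6b_{\max}^{-2}(M+1)}{n}e^{-n/8}. \tag{2}$$

Here $S$ is the support of $\lambda$, and $b_{\max}^{-2}$ is a maximum of inverse squared singular values of $F$. Because of this last quantity, they conclude that aggregation is limited to weakly ill-posed problems.

Pensky [14] obtains a similar main term for the Lasso with high probability. Abramovich, De Canditiis and Pensky [1] obtain it for $Q$-aggregation, both with high probability and in expectation, under a sparse eigenvalue assumption and for severely ill-posed operators as well. All these bounds are governed by the $\sigma_m^2$, which are finite only if the $x_m$ lie in the range of $F^\star$. Outside this range, [14] uses approximate inverse images, and the estimator is still a linear combination of the $x_m$.

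We show that $\sigma_m^2$ is the price of staying in the span of the dictionary, and that other estimators can avoid it. Our main result is an oracle inequality which contains the main term of (2) as a special case, has no term in $b_{\max}^{-2}$ or $\|x^*\|$, and keeps the rate $1/n$ when the $x_m$ only belong to the range of $(F^\star F)^{1/4}$. Three further results describe its optimality.

- The regularity condition in the inequality is necessary, whatever the estimator.
- A refinement of the method attains the minimax rate under Hölder source conditions, with no logarithmic gap.
- Every estimator with values in the span of $\mathcal C$, including those of [9, 14, 1], can be slower by a power of $n$.

Section 1 sets up the model. Section 2 defines the estimator and states the results. Appendix **A** contains two lemmas on the estimation of high frequencies, and Appendix **B** contains the proofs.

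## 1 Sequence model for the inverse problem

Let $(b_j;\psi_j,\varphi_j)$ be a singular system of $F$, with $F\psi_j=b_j\varphi_j$ and $b_1\ge b_2\ge\dots>0$. We assume that $(\psi_j)$ is an orthonormal basis of $\mathcal X$, finite or infinite. Write $x[j]=\langle x,\psi_j\rangle$ and $v_j=b_j^{-2}$. Model (1) is equivalent to

$$z_j=x^*[j]+\sqrt{v_j/n}\;\xi_j,\qquad \xi_j\ \text{i.i.d. }\mathcal N(0,1). \tag{3}$$

With $n$ coordinates, this is the sequence model of [9, Appendix A].

The functions $x_m$ are deterministic and nonzero. For $u\in[0,\infty]$, let $\Pi_u$ be the orthogonal projector onto the closed span of $\{\psi_j:v_j>u\}$, and set

$$p_m(u)=\|\Pi_ux_m\|^2,\qquad \sigma_m^2(u)=\sum_{v_j\le u}v_j\,x_m[j]^2,\qquad \tau_m^2(u)=\int_0^\infty p_m\big(\max(u,w)\big)^2\,dw .$$

The two indices to be compared are $\sigma_m=\sigma_m(\infty)$ and $\tau_m=\tau_m(0)$. They satisfy

$$\sigma_m^2=\int_0^\infty p_m=\sum_j\frac{x_m[j]^2}{b_j^2},\qquad \tau_m^2=\int_0^\infty p_m^2=\sum_{i,j}\min(v_i,v_j)\,x_m[i]^2x_m[j]^2\le\Big(\sum_j\frac{x_m[j]^2}{b_j}\Big)^2 .$$

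Thus $\tau_m$ is finite as soon as $x_m$ is in the range of $(F^\star F)^{1/4}$, whereas $\sigma_m<\infty$ requires the range of $(F^\star F)^{1/2}$. If $\tau_m<\infty$, then $\tau_m(u)\to0$ as $u\to\infty$.

We write $|\cdot|_q$ for the $\ell^q$ norm on $\mathbb R^M$, $|\lambda|_0$ for the number of nonzero coordinates of $\lambda$, and $\lambda_S$ for $\lambda$ with its coordinates outside $S$ set to zero. The price of $s$-sparse aggregation is the minimax regret

$$\mathcal R_s(\mathcal C)=\inf_{\hat x}\sup_{x^*\in\mathcal X}\Big\{\mathbb E\|\hat x-x^*\|^2-\inf_{|\lambda|_0\le s}\|x_\lambda-x^*\|^2\Big\},\qquad 1\le s\le M,$$

where the first infimum runs over all estimators with values in $\mathcal X$.

## 2 Aggregation with high-frequency correction for inverse problems

Fix $1\le s\le M$, a cut-off $u\in(0,\infty]$, and finite positive weights $\omega_m\ge\sigma_m(u)$. Let $a_m=x_m-\Pi_ux_m$ be the low-frequency part of $x_m$. For $\lambda\in\mathbb R^M$, put

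$$a_\lambda=\sum_m\lambda_ma_m,\qquad |\lambda|_\omega=\sum_m\omega_m|\lambda_m|,\qquad \gamma(\lambda)=\|a_\lambda\|^2-2\sum_jz_j\,a_\lambda[j].$$

The last series converges almost surely because $\sigma_m(u)<\infty$. We need one of the following two assumptions.

**Assumption $RE(s)$:** For $1\le k\le s$, let $\phi(k)$ be the largest constant such that $\|a_\delta\|\ge\phi(k)|\delta_S|_2$ whenever $|S|\le k$ and $|\delta_{S^c}|_\omega\le5|\delta_S|_\omega$. We assume that $\phi(s)>0$.

**Assumption $SE(s)$:** There is $\phi>0$ such that $\|a_\delta\|\ge\phi|\delta|_2$ whenever $|\delta|_0\le2s$. In this case we set $\phi(k)=\phi$ for all $k\le s$.

For $u=\infty$ and $\omega_m=\sigma_m$, the first is the restricted eigenvalue condition of [5], in the form used in [9]. The second is then the sparse eigenvalue condition of [1]. Define

$$w_S^2=\frac1{\phi^2(|S|)}\sum_{m\in S}\omega_m^2\quad(w_\emptyset=0),\qquad \Lambda=\max_{|S|\le s}w_S^2 .$$

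The estimator has two steps. It depends on a number $r>0$ and a positive definite $M\times M$ matrix $K$.

*Low frequencies.* Under $RE(s)$, we use a weighted Lasso whose penalty level grows when the solution is far from sparse. With $T(\lambda)=\min_{|S|\le s}|\lambda_{S^c}|_\omega$, let $(\rho,\tilde\lambda)$ satisfy

$$\tilde\lambda\in\arg\min_\lambda\{\gamma(\lambda)+2\rho|\lambda|_\omega\},\qquad \rho=\frac32r+\frac{T(\tilde\lambda)}{25\Lambda}. \tag{4}$$

Appendix **B** shows that such a point of the Lasso path exists.

Under $SE(s)$, we use $Q$-aggregation [7] in the manner of [1]. For $|S|\le s$, let $\lambda^S$ minimize $\gamma$ among the vectors supported in $S$. We set $\tilde\lambda=\sum_S\hat\pi_S\lambda^S$, where $\hat\pi$ minimizes over probability vectors

$$\mathcal Q(\pi)=\frac12\gamma\Big(\sum_S\pi_S\lambda^S\Big)+\sum_S\pi_S\Big\{\frac12\gamma(\lambda^S)+9r^2w_S^2\Big\}. \tag{5}$$

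In both cases, $\hat x[j]=x_{\tilde\lambda}[j]$ for $v_j\le u$.

*High frequencies.* For $v_j>u$, we set

$$\hat x[j]=x_{\lambda^{(j)}}[j],\qquad \lambda^{(j)}=\arg\min_\lambda\Big\{(\lambda-\tilde\lambda)^\top K(\lambda-\tilde\lambda)+\sum_{i\le j:\ v_i>u}(z_i-x_\lambda[i])^2\Big\}. \tag{6}$$

Each frequency therefore has its own coefficient vector, computed without any observation noisier than $z_j$. In general $\hat x$ is not in the span of $\mathcal C$. Sequential ridge fits are a standard tool of online regression [17, 2]. Here the singular basis plays the role of time.

**Theorem 2.1** *Assume $RE(s)$ or $SE(s)$. Let $\varepsilon\in(0,1)$ and $\kappa=324\Lambda$, and take $r^2=2\log(M/\varepsilon)/n$ and $K=\kappa^{-1}\mathrm{diag}(\omega_1^2,\dots,\omega_M^2)$. Then, for every $x^*\in\mathcal X$,*

$$\mathbb E\|\hat x-x^*\|^2\le\inf_{|\lambda|_0\le s}\Big\{\|x_\lambda-x^*\|^2+\frac{38\log(M/\varepsilon)}{n\,\phi^2(|S|)}\sum_{m\in S}\omega_m^2\Big\}+\frac{\varepsilon\kappa}n+\frac{\kappa^2}n\Big(\sum_{m=1}^M\frac{\tau_m(u)}{\omega_m^2}\Big)^2,$$

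*where $S$ is the support of $\lambda$.*

Suppose first that all the $\sigma_m$ are finite, and take $u=\infty$, $\omega_m=\sigma_m$ and $\varepsilon=1/(Mn)$. The last term vanishes. Under the assumption of [9], we recover the main term of (2) up to a numerical factor, and the two remainders of (2) are replaced by $324\Lambda/(Mn^2)$. Under $SE(s)$, this special case is essentially [1, Theorem 2].

The main gain comes from finite cut-offs. The weights then only need to dominate the truncated quantities $\sigma_m(u)$, which are always finite. For fixed $u$ and $\varepsilon$, the excess risk is $O(1/n)$ as soon as the $\tau_m$ are finite, however fast the $b_j$ decay. The reason is visible for $M=1$. The variance of $\lambda^{(j)}$ is at most of order $\sigma_1^2(v_j)/n$, which may diverge with $j$. But it enters the risk with the factor $x_1[j]^2$, and $\sum_jx_1[j]^2\sigma_1^2(v_j)\le\tau_1^2$.

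Truncation does not strengthen the assumptions. With equal weights, if the full dictionary satisfies one of them, then so do the $a_m$ for all large $u$, because $\|\Pi_ux_\delta\|\le|\delta|_1\max_mp_m(u)^{1/2}$.

The next theorem shows that the condition $\tau_m<\infty$ cannot be weakened. Let $P$ be the orthogonal projector onto the span of $\mathcal C$, with entries $P_{ij}=\langle P\psi_i,\psi_j\rangle$. Write $P_k=(P_{ij})_{i,j\le k}$ and $\Sigma_k=\mathrm{diag}(v_1,\dots,v_k)$. For a symmetric matrix $\Gamma$, finite or infinite, set

$$\mathcal T(\Gamma)=\sum_{i,j}\frac{\Gamma_{ij}^2}{b_i^2+b_j^2}.$$

**Theorem 2.2** *For every operator and every dictionary,*

$$n\,\mathcal R_M(\mathcal C)=\sup_k\ \mathrm{tr}\Big[2\Sigma_k-P_k\Sigma_k-2\big(\Sigma_k(I-P_k)\Sigma_k\big)^{1/2}\Big],\qquad \frac12\mathcal T(P)\le n\,\mathcal R_M(\mathcal C)\le2\,\mathcal T(P).$$

*Moreover, for every $1\le s\le M$, the regret $\mathcal R_s(\mathcal C)$ is finite if and only if $\tau_m<\infty$ for all $m$, and*

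$$\mathcal R_s(\mathcal C)\ge\max_m\frac{\tau_m^2}{4n\|x_m\|^4}. \tag{7}$$

The trace is the squared Bures–Wasserstein distance [4] between $\Sigma_k$ and $\Sigma_k^{1/2}(I-P_k)\Sigma_k^{1/2}$. In finite dimension the supremum is attained at $k=\dim\mathcal X$. For direct observations, it reduces to the classical value $\mathrm{rank}(P)$.

We now determine the dependence on $s$ and $M$. For $\alpha,L>0$ and $\nu\in(0,1/2]$, let $\mathcal D$ be the set of dictionaries of size $M$ such that

$$\|x_m\|\le1\ \text{ and }\ \sum_jv_j^\alpha x_m[j]^2\le L^\alpha\ \text{ for all }m,\qquad \|x_\delta\|\ge\nu|\delta|_2\ \text{ whenever }|\delta|_0\le2s .$$

The second condition is the usual Hölder source condition. The bound (2) corresponds to $\alpha\ge1$.

**Theorem 2.3** *Let*

$$\Psi=\begin{cases}\log(eM/s)&\text{if }\alpha\ge1,\\ M^{1/\alpha-1}&\text{if }1/2\le\alpha<1,\\ +\infty&\text{if }\alpha<1/2.\end{cases}$$

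*(i) For every operator and every $\mathcal C\in\mathcal D$, we have $\mathcal R_s(\mathcal C)\le C\,sL\Psi/n$, where $C$ depends only on $\alpha$ and $\nu$.*

*(ii) If $b_j=j^{-t/2}$ for all $j\ge1$, with $t>0$, and if $L\ge(2M)^t$, then $\sup_{\mathcal C\in\mathcal D}\mathcal R_s(\mathcal C)\ge c\,sL\Psi/n$, where $c>0$ depends only on $t$.*

For $\alpha\ge1$, the rate is that of the direct problem with noise variance $L/n$. For $1/2\le\alpha<1$, the rate in $n$ is unchanged, but the size of the dictionary costs a power of $M$ in place of a logarithm. Below $1/2$, no sharp oracle inequality holds uniformly. The restriction on $L$ in (ii) leaves room for $M$ orthogonal functions in the class.

Finally, leaving the span is necessary, even for bounded signals.

**Proposition 2.4** *There is $c>0$, depending only on the Gram matrix of $\mathcal C$, such that for all $n$ and $s$, every estimator $\hat x$ with values in the span of $\mathcal C$ satisfies*

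$$\sup_{\|x^*\|\le1}\Big\{\mathbb E\|\hat x-x^*\|^2-\inf_{|\lambda|_0\le s}\|x_\lambda-x^*\|^2\Big\}\ge c\,\max_m\sum_j\frac{x_m[j]^2}{1+nb_j^2}.$$

The right-hand side is $O(1/n)$ only if all the $\sigma_m$ are finite. For example, let $b_j=j^{-t/2}$, and take linearly independent functions with $x_m[j]^2\asymp j^{-1-at}$ for some $1/2<a<1$. Every linear combination of the $x_m$ with data-driven coefficients then has worst-case regret at least of order $n^{-a}$. The estimator of Theorem 2.1 has regret $O(1/n)$, uniformly over $\mathcal X$.

All these results concern the expected loss. The procedure requires the singular system of $F$ and the sparsity bound $s$.

## Appendix A

The two lemmas below control the high frequencies once $\tilde\lambda$ is fixed. Write $\mathbf c_j=(x_1[j],\dots,x_M[j])^\top$.

**Lemma A.1** *Let $\tilde\lambda$ be deterministic, and define $\hat x[j]$ by (6) for $v_j>u$. For every $\lambda\in\mathbb R^M$,*

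$$\mathbb E\sum_{v_j>u}(\hat x[j]-x^*[j])^2\le\|\Pi_u(x_\lambda-x^*)\|^2+(\tilde\lambda-\lambda)^\top K(\tilde\lambda-\lambda)+\frac{\mathcal V}n,$$

*where*

$$\mathcal V\le\int_0^\infty\Big(\sum_{v_j>\max(u,w)}\mathbf c_j^\top K^{-1}\mathbf c_j\Big)^2dw. \tag{8}$$

*If moreover $W=\sum_{v_j>u}\sqrt{v_j}\,\mathbf c_j\mathbf c_j^\top$ converges and $W\preceq\chi K$, then*

$$\mathcal V\le\chi\,\mathrm{tr}(K^{-1}W). \tag{9}$$

*Proof.* All indices range over $\{j:v_j>u\}$. With $K_j=K+\sum_{i\le j}\mathbf c_i\mathbf c_i^\top$, we have

$$\hat x[j]=\mathbf c_j^\top K_j^{-1}\Big(K\tilde\lambda+\sum_{i\le j}z_i\mathbf c_i\Big).$$

This is affine in $z$, so $\mathbb E\hat x[j]$ is obtained by running (6) on the noiseless data $x^*[i]$.

We bound the bias by the "be the leader" argument [10]. Let $e_j$ be the minimum value in (6) for the noiseless data, with value $0$ before the first index. Evaluating the criterion of step $j-1$ at the minimizer of step $j$ gives $e_j\ge e_{j-1}+(\mathbb E\hat x[j]-x^*[j])^2$. The total squared bias is thus at most $\sup_je_j$. Evaluating the criteria at $\lambda$ bounds this supremum by the first two terms of the claim.

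The total variance is $\mathcal V/n$, with

$$\mathcal V=\sum_j\sum_{i\le j}v_i\,(\mathbf c_j^\top K_j^{-1}\mathbf c_i)^2 .$$

Since $K_j\succeq K$, the square is at most $(\mathbf c_i^\top K^{-1}\mathbf c_i)(\mathbf c_j^\top K^{-1}\mathbf c_j)$. For $i\le j$ we have $v_i=\int_0^\infty\mathbb 1\{v_i>w,\,v_j>w\}\,dw$, and (8) follows. Using $v_i\le\sqrt{v_iv_j}$ instead, together with $W\preceq\chi K_j$, we get

$$\mathcal V\le\sum_j\sqrt{v_j}\,\mathbf c_j^\top K_j^{-1}WK_j^{-1}\mathbf c_j\le\chi\sum_j\sqrt{v_j}\,\mathbf c_j^\top K^{-1}\mathbf c_j=\chi\,\mathrm{tr}(K^{-1}W).\qquad\square$$

The second lemma is needed only to avoid a logarithmic loss in Theorem 2.3. We use the notation $N(\delta)^2=|\delta|_2^2+|\delta|_1^2/s$. We also use the elementary bound

$$\mathbb E(|V|-\ell)_+^2\le\varsigma^2e^{-\ell^2/(2\varsigma^2)}, \tag{10}$$

valid for $\ell\ge0$ and $V$ centered Gaussian with variance at most $\varsigma^2$.

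**Lemma A.2** *In a Euclidean space, let $\zeta$ be a Gaussian vector with unknown mean $\theta$ and covariance at most $\varsigma^2I$. Let $1\le B\le\sqrt{M/s}$, and let $h_1,\dots,h_M$ satisfy $\|h_m\|^2\le B/(2M)$. There is an estimator $\hat\theta$ such that, for all $\theta$ and all $\delta\in\mathbb R^M$,*

$$\mathbb E\|\hat\theta-\theta\|^2\le\Big\|\theta-\sum_m\delta_mh_m\Big\|^2+N(\delta)^2+\frac{\varsigma^2sB}M(2+16\log B).$$

*Proof.* Set $p=B/(2M)$, $\beta=spB\le1/2$ and $h_\delta=\sum_m\delta_mh_m$. Let $\mathcal H'$ be spanned by the eigenvectors of $\sum_mh_mh_m^\top$ with eigenvalue larger than $\beta$, and let $\mathcal H''$ be its orthogonal complement. One or two primes denote the projections onto these spaces. A trace bound gives $\dim\mathcal H'\le Mp/\beta=M/(sB)$.

On $\mathcal H'$, take $\hat\theta'=k\zeta'$ with $k=2sp\le1$. The variance is at most $k^2\varsigma^2M/(sB)=\varsigma^2sB/M$. The squared bias is at most

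$$(1-k)\|\theta'\|^2\le\|\theta'-h_\delta'\|^2+\frac{\|h_\delta'\|^2}k\le\|\theta'-h_\delta'\|^2+\frac{|\delta|_1^2}{2s}.$$

On $\mathcal H''$, take $\hat\theta''=\sum_mf(\langle\zeta,h_m''\rangle)\,h_m''$, where $f(y)=\mathrm{sgn}(y)(|y|-\ell)_+$ and $\ell^2=16\varsigma^2p\log B$. For a real $\mu$ and a centered Gaussian $V$, we claim that

$$\mu\,\mathbb Ef(\mu+V)\ge(|\mu|-\ell)_+^2,\qquad \mathbb Ef(\mu+V)^2\le2\mu\,\mathbb Ef(\mu+V)+\mathbb Ef(2V)^2. \tag{11}$$

By symmetry, we may assume $\mu\ge0$ and condition on $|V|=y$. The average $\frac12\{f(\mu+y)+f(\mu-y)\}$ is nonnegative because $f$ is odd and nondecreasing. It is at least $\mu-\ell$ because $f(x)\ge x-\ell$. This proves the first inequality. If $y\le\mu$, then $0\le f(\mu\pm y)\le2\mu$, and if $y>\mu$, then $|f(\mu\pm y)|\le f(2y)$. This proves the second.

Write $\langle\zeta,h_m''\rangle=\mu_m+V_m$, where $\mu_m=\langle\theta,h_m''\rangle$ and $\mathrm{Var}(V_m)\le\varsigma^2p$. By the definition of $\mathcal H''$, we have $\|\sum_my_mh_m''\|^2\le\beta|y|_2^2$ for all $y\in\mathbb R^M$. From (11), $2\beta\le1$ and (10),

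$$\mathbb E\|\hat\theta''-\theta''\|^2-\|\theta''\|^2\le\sum_m\mathbb E\big[\beta f(\mu_m+V_m)^2-2\mu_mf(\mu_m+V_m)\big]\le\frac{4\beta M\varsigma^2p}{B^2}-\sum_m(|\mu_m|-\ell)_+^2 .$$

The first term on the right equals $\varsigma^2sB/M$. Next, $(|\mu_m|-\ell)_+^2\ge2\delta_m\mu_m-2\ell|\delta_m|-\delta_m^2$, and $2\ell|\delta|_1\le|\delta|_1^2/(2s)+2s\ell^2$. Therefore

$$\mathbb E\|\hat\theta''-\theta''\|^2\le\|\theta''-h_\delta''\|^2+|\delta|_2^2+\frac{|\delta|_1^2}{2s}+\frac{\varsigma^2sB}M(1+16\log B).$$

Adding the two components proves the lemma. $\square$

## Appendix B

**Proof of Theorem 2.1.** We start with a property of the low-frequency step. It holds pathwise, so no exceptional event has to be handled.

**Proposition 2.5** *Let $r>0$ and assume $RE(s)$ or $SE(s)$. Then $\tilde\lambda$ exists. For every $\lambda$ with support $S$ of size at most $s$, the vector $\delta=\tilde\lambda-\lambda$ satisfies*

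$$\gamma(\lambda)-\gamma(\tilde\lambda)\ge\frac19\|a_\delta\|^2+\frac{|\delta|_\omega^2}{162\Lambda}+2r|\delta|_\omega-19r^2w_S^2 .$$

*Proof of Proposition 2.5.* We can write $\gamma(\lambda)=\|a_\lambda-\bar z\|^2-\|\bar z\|^2$ for some $\bar z$ in the span of the $a_m$.

*Under $RE(s)$.* Put $\theta=1/(25\Lambda)$. Choose $\rho_1\ge3r/2$ so large that $0$ is a Lasso solution at level $\rho_1$. Consider the pairs $(\rho,\mu)$ such that $\rho\in[3r/2,\rho_1]$ and $\mu$ is a Lasso solution at level $\rho$. They form a compact set with nonempty convex fibers over an interval, hence a connected set. The continuous function $\rho-3r/2-\theta T(\mu)$ is nonpositive on the first fiber and nonnegative at $(\rho_1,0)$. It therefore vanishes somewhere, and (4) has a solution. We take the lexicographically smallest one, which is a measurable choice.

Set $h=\|a_\delta\|$, $D=|\delta|_\omega$ and $T=T(\tilde\lambda)$. Note that $T\le|\delta_{S^c}|_\omega\le D$. As in [11, 9], optimality of $\tilde\lambda$ gives

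$$\gamma(\lambda)-\gamma(\tilde\lambda)\ge h^2+2\rho\big(|\tilde\lambda|_\omega-|\lambda|_\omega\big)\ge h^2+2\rho\big(|\delta_{S^c}|_\omega-|\delta_S|_\omega\big).$$

We always have $5|\delta_S|_\omega-|\delta_{S^c}|_\omega\le5w_Sh$. Indeed, either the left side is negative, or $RE(s)$ and the Cauchy–Schwarz inequality give $|\delta_S|_\omega\le w_Sh$. Consequently $|\delta_{S^c}|_\omega-|\delta_S|_\omega\ge\frac23D-\frac53w_Sh$. Since $2\rho=3r+2\theta T$,

$$\gamma(\lambda)-\gamma(\tilde\lambda)\ge h^2+2rD-5rw_Sh+\frac43\theta T^2-\frac{10}3\theta Tw_Sh .$$

Now $5rw_Sh\le\frac13h^2+\frac{75}4r^2w_S^2$. Also $\frac{10}3\theta Tw_Sh\le\frac13h^2+\frac13\theta T^2$, because $w_S^2\le\Lambda$. Hence

$$\gamma(\lambda)-\gamma(\tilde\lambda)\ge\frac13h^2+\theta T^2+2rD-19r^2w_S^2. \tag{12}$$

Let $S_1$ index the $s$ largest values of $\omega_m|\delta_m|$. If $D\le6|\delta_{S_1}|_\omega$, then $RE(s)$ gives $D\le6\sqrt\Lambda\,h$. Otherwise, let $S_2$ attain the minimum defining $T(\tilde\lambda)$. Then $D\le|\delta_S|_\omega+|\delta_{S_2}|_\omega+T\le D/3+T$, so $D\le3T/2$. In both cases $\frac29h^2+\theta T^2\ge D^2/(162\Lambda)$, and the claim follows from (12).

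*Under $SE(s)$.* We use the strong convexity argument of [7, 3]. The criterion $\mathcal Q(\pi)$ equals $\frac12\|\sum_{S'}\pi_{S'}a_{\lambda^{S'}}\|^2$ plus an affine function of $\pi$. Its value at the vertex $S$ therefore exceeds its minimum by at least $\frac12\|a_{\lambda^S}-a_{\tilde\lambda}\|^2$. By the bias–variance identity, this reads

$$\gamma(\lambda^S)+9r^2w_S^2\ge\gamma(\tilde\lambda)+\sum_{S'}\hat\pi_{S'}\Big\{\frac12\|a_{\lambda^{S'}}-a_{\lambda^S}\|^2+9r^2w_{S'}^2\Big\}.$$

Put $h_{S'}=\|a_{\lambda^{S'}}-a_\lambda\|$ and $D_{S'}=|\lambda^{S'}-\lambda|_\omega$. Using $\gamma(\lambda)=\gamma(\lambda^S)+\|a_\lambda-a_{\lambda^S}\|^2$ and $\frac12x^2+y^2\ge\frac13(x+y)^2$, we obtain

$$\gamma(\lambda)-\gamma(\tilde\lambda)\ge\sum_{S'}\hat\pi_{S'}\Big\{\frac13h_{S'}^2+9r^2(w_{S'}^2-w_S^2)\Big\}.$$

By $SE(s)$, we have $D_{S'}^2\le(w_S^2+w_{S'}^2)h_{S'}^2$. So $\frac19h_{S'}^2$ is at least $D_{S'}^2/(18\Lambda)$, and it is also at least $2rD_{S'}-9r^2(w_S^2+w_{S'}^2)$. The term in braces is thus at least

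$$\frac19h_{S'}^2+\frac{D_{S'}^2}{18\Lambda}+2rD_{S'}-18r^2w_S^2 .$$

This expression is convex in $\lambda^{S'}$, and Jensen's inequality gives the claim. $\square$

We return to the theorem. Let $a^*=x^*-\Pi_ux^*$ and $V_m=\sum_j(z_j-x^*[j])\,a_m[j]$. The variable $V_m$ is centered Gaussian with variance $\sigma_m^2(u)/n\le\omega_m^2/n$, and

$$\|a_{\tilde\lambda}-a^*\|^2-\|a_\lambda-a^*\|^2=\gamma(\tilde\lambda)-\gamma(\lambda)+2\sum_m\delta_mV_m .$$

Proposition 2.5 then yields

$$\|a_{\tilde\lambda}-a^*\|^2+\frac19\|a_\delta\|^2+\frac{|\delta|_\omega^2}{162\Lambda}\le\|a_\lambda-a^*\|^2+19r^2w_S^2+2\sum_m|\delta_m|\,(|V_m|-r\omega_m)_+ . \tag{13}$$

The last term is at most $\delta^\top K\delta+\kappa\sum_m(|V_m|/\omega_m-r)_+^2$, while $|\delta|_\omega^2/(162\Lambda)\ge2\delta^\top K\delta$. Taking expectations and using (10),

$$\mathbb E\big[\|a_{\tilde\lambda}-a^*\|^2+\delta^\top K\delta\big]\le\|a_\lambda-a^*\|^2+19r^2w_S^2+\frac{\varepsilon\kappa}n. \tag{14}$$

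The vector $\tilde\lambda$ is independent of the $z_j$ with $v_j>u$, so Lemma A.1 applies conditionally on $\tilde\lambda$. By (8) and Minkowski's inequality,

$$\mathcal V\le\kappa^2\int_0^\infty\Big(\sum_m\frac{p_m(\max(u,w))}{\omega_m^2}\Big)^2dw\le\kappa^2\Big(\sum_m\frac{\tau_m(u)}{\omega_m^2}\Big)^2 .$$

When we add the bound of the lemma to (14), the terms $\mathbb E\,\delta^\top K\delta$ cancel. Since $\|a_\lambda-a^*\|^2+\|\Pi_u(x_\lambda-x^*)\|^2=\|x_\lambda-x^*\|^2$, the theorem is proved. $\square$

**Proof of Theorem 2.2.** *Step 1: a finite-dimensional problem.* Let $z\sim\mathcal N(x,\Sigma/n)$ in $\mathbb R^k$, with $\Sigma=\Sigma_k$, and let $0\preceq\Gamma\preceq I$. Define

$$H=\big(\Sigma(I-\Gamma)\Sigma\big)^{1/2},\qquad D=\Sigma-H,\qquad \beta(\Gamma)=\mathrm{tr}(D\Sigma^{-1}D)=\mathrm{tr}(2\Sigma-\Gamma\Sigma-2H).$$

The square root is operator monotone, so $0\preceq D\preceq\Sigma$. We claim that

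$$\inf_{\hat x}\sup_x\big\{\mathbb E\|\hat x-x\|^2-x^\top(I-\Gamma)x\big\}=\beta(\Gamma)/n, \tag{15}$$

even if randomized estimators are allowed.

The estimator $z-H\Sigma^{-1}z=D\Sigma^{-1}z$ has squared bias $x^\top(I-\Gamma)x$ and variance $\beta(\Gamma)/n$. This gives the upper bound in (15).

If $\Gamma\prec I$, then $0\prec H\preceq\Sigma$, so $\Sigma H^{-1}\Sigma-\Sigma\succeq0$. Under the prior $\mathcal N(0,(\Sigma H^{-1}\Sigma-\Sigma)/n)$, the posterior mean is exactly $z-H\Sigma^{-1}z$. The Bayes risk is thus $\mathbb E\,x^\top(I-\Gamma)x+\beta(\Gamma)/n$, which gives the lower bound. The left side of (15) is nondecreasing in $\Gamma$ and $\beta$ is continuous. The general case follows by applying this to $(1-\epsilon)\Gamma$ and letting $\epsilon\to0$.

*Step 2: comparison with $\mathcal T$.* The matrix with entries $(b_i^2+b_j^2)^{-1}=\int_0^\infty e^{-wb_i^2}e^{-wb_j^2}dw$ is positive semidefinite. If $0\preceq\Gamma\preceq E$, the Schur product theorem gives

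$$\mathcal T(E)-\mathcal T(\Gamma)=\sum_{i,j}\frac{(E-\Gamma)_{ij}(E+\Gamma)_{ij}}{b_i^2+b_j^2}\ge0. \tag{16}$$

Take $E=\Sigma^{-1}D+D\Sigma^{-1}$, whose entries are $(b_i^2+b_j^2)D_{ij}$. Then

$$\mathcal T(E)=\sum_{i,j}(b_i^2+b_j^2)D_{ij}^2=2\beta(\Gamma).$$

Expanding $I-\Gamma=\Sigma^{-1}(\Sigma-D)^2\Sigma^{-1}$ shows that $\Gamma=E-\Sigma^{-1}D^2\Sigma^{-1}\preceq E$. Hence $\mathcal T(\Gamma)\le2\beta(\Gamma)$.

The reverse bound is a form of the known comparison between the Bures distance and the Bures $\chi^2$-divergence. We give a direct proof. Since $\Sigma^{-1}D\Sigma^{-1}\preceq\Sigma^{-1}$,

$$\mathrm{tr}(D\Gamma)=2\beta(\Gamma)-\mathrm{tr}(\Sigma^{-1}D\Sigma^{-1}D^2)\ge\beta(\Gamma).$$

The Cauchy–Schwarz inequality gives $\mathrm{tr}(D\Gamma)^2\le2\beta(\Gamma)\mathcal T(\Gamma)$. Therefore $\beta(\Gamma)\le2\mathcal T(\Gamma)$.

*Step 3: the full model.* Suppose that $x^*$ is supported on the first $k$ coordinates. Its squared distance to the span of $\mathcal C$ is then $x^{*\top}(I-P_k)x^*$, and the other observations are independent noise. Projecting an estimator onto these coordinates reduces its loss. So (15) gives $n\mathcal R_M\ge\beta^*:=\sup_k\beta(P_k)$. In finite dimension, (15) with $k=\dim\mathcal X$ gives equality.

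In infinite dimension, we may assume $\beta^*<\infty$. Let $y=(b_jz_j)_j$. The estimator of Step 1 for $\Gamma=P_k$ has the form $A_ky$, where $A_k:\ell^2\to\mathcal X$ has squared Hilbert–Schmidt norm $\beta(P_k)$. Along a subsequence, $A_k$ converges weakly in the Hilbert–Schmidt space to some $A$ with $\|A\|_{HS}^2\le\beta^*$. The series defining $\hat x=Ay$ converges in mean square, and its variance is at most $\beta^*/n$.

Let $x^{(k)}$ be the truncation of $x^*$ to its first $k$ coordinates. By Step 1, $A_k\mathbb Ey-x^{(k)}$ has norm $\|(I-P)x^{(k)}\|$. Along the subsequence, it converges weakly to $\mathbb E\hat x-x^*$. Thus $\|\mathbb E\hat x-x^*\|\le\|(I-P)x^*\|$, and $n\mathcal R_M=\beta^*$. Since $\mathcal T(P_k)$ increases to $\mathcal T(P)$, Step 2 gives the two-sided bound.

*Step 4: sparse aggregation.* We have $\frac12\min(v_i,v_j)\le(b_i^2+b_j^2)^{-1}\le\min(v_i,v_j)$, so $\frac12\tau_m^2\le\mathcal T(x_m\otimes x_m)\le\tau_m^2$. Since $\mathcal R_s(\mathcal C)\ge\mathcal R_1(\{x_m\})$, the first part of the theorem applied to $\{x_m\}$ proves (7).

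Conversely, $P\preceq C\sum_mx_m\otimes x_m$ for some finite $C$. Applying (16) to finite sections, and then the triangle inequality for $\mathcal T^{1/2}$, gives $\mathcal T(P)^{1/2}\le C\sum_m\tau_m$. If all the $\tau_m$ are finite, then $\mathcal R_s\le\mathcal R_M<\infty$. $\square$

**Proof of Theorem 2.3 (i).** We may assume $\alpha\ge1/2$. Constants $C$ depend only on $\alpha$ and $\nu$. Fix $\lambda$ with $|\lambda|_0\le s$, and set $\eta=(\nu/2)^4/972$.

*Low frequencies.* Take a cut-off $u$ for which $SE(s)$ holds with $\phi=\nu/2$. Take equal weights $\omega_m=\omega\ge\max_m\sigma_m(u)$ and $r^2=2\log(eM/s)/n$. Then $\Lambda=s\omega^2/\phi^2$.

We first apply Maurey's sampling argument, as in [12]. Given $\delta\neq0$, let $\delta'$ be the average of $s$ independent vectors, each equal to $|\delta|_1\mathrm{sgn}(\delta_m)$ times the $m$-th basis vector with probability $|\delta_m|/|\delta|_1$. Then $\mathbb E\delta'=\delta$ and $|\delta'|_0\le s$. Since $\|a_m\|\le1$,

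$$\phi^2|\delta|_2^2\le\phi^2\,\mathbb E|\delta'|_2^2\le\mathbb E\|a_{\delta'}\|^2\le\|a_\delta\|^2+|\delta|_1^2/s .$$

It follows that

$$\frac19\|a_\delta\|^2+\frac{|\delta|_\omega^2}{162\Lambda}\ge\frac{\phi^2}{324}\Big(\|a_\delta\|^2+\frac{2|\delta|_1^2}s\Big)\ge3\eta N(\delta)^2 .$$

Now let $\delta=\tilde\lambda-\lambda$. The last term of (13) is at most $\eta|\delta|_2^2+\eta^{-1}\sum_m(|V_m|-r\omega)_+^2$. By (10), this last sum has expectation at most $s\omega^2/n$. Hence

$$\mathbb E\big[\|a_{\tilde\lambda}-a^*\|^2+2\eta N(\delta)^2\big]\le\|a_\lambda-a^*\|^2+C\,\frac{s\omega^2\log(eM/s)}n. \tag{17}$$

If $\alpha\ge1$, Hölder's inequality gives $\sigma_m^2\le L$. The choice $u=\infty$, $\omega^2=L$ then proves the result.

From now on, let $1/2\le\alpha<1$. Define

$$q=2^{-(1-\alpha)/2},\qquad A=\frac4{\eta(1-q)},\qquad u_*=L(AM)^{1/\alpha},\qquad J=\Big\lfloor\frac12\log_2\frac Ms\Big\rfloor,\qquad u=2^{-J}u_* .$$

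The source condition gives $p_m(w)\le(L/w)^\alpha$, so that

$$p_m(2^{-i}u_*)\le\frac{2^{\alpha i}}{AM}. \tag{18}$$

In particular, $\|\Pi_ux_\mu\|^2\le|\mu|_1^2/(As)$ for all $\mu\in\mathbb R^M$. For $|\mu|_0\le2s$, this is at most $2|\mu|_2^2/A\le\nu^2|\mu|_2^2/4$. So $SE(s)$ holds with $\phi=\nu/2$.

We may take $\omega^2=L^\alpha u^{1-\alpha}=2^{-(1-\alpha)J}u_*/(AM)$. Since $2^{-J}\le2\sqrt{s/M}$, the last term of (17) is at most $Csu_*/(Mn)$.

*Intermediate frequencies.* For $0\le i<J$, consider the block $\{j:2^{-i-1}u_*<v_j\le2^{-i}u_*\}$, and let $\Delta_i$ be the projector onto it. Put

$$\eta_i=\eta(1-q)q^i,\qquad B_i=(2q)^i=2^{\alpha i}q^{-i},\qquad h_m=\Delta_ix_m/\sqrt{\eta_i}.$$

Then $1\le B_i\le\sqrt{M/s}$, and (18) gives $\|h_m\|^2\le B_i/(2M)$.

Conditionally on $\tilde\lambda$, apply Lemma A.2 to $\zeta=\Delta_i(z-x_{\tilde\lambda})$, with $\varsigma^2=2^{-i}u_*/n$ and with the vector $-\sqrt{\eta_i}\,\delta$. The estimator $\Delta_i\hat x=\Delta_ix_{\tilde\lambda}+\hat\theta$ has conditional risk on the block at most

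$$\|\Delta_i(x_\lambda-x^*)\|^2+\eta_iN(\delta)^2+\frac{su_*}{Mn}\,q^i(2+16i).$$

Summed over $i$, the last two terms contribute at most $\eta N(\delta)^2+Csu_*/(Mn)$.

*High frequencies.* For $v_j>u_*$, we use (6) with cut-off $u_*$. Since $\alpha\ge1/2$, the matrix $W$ of Lemma A.1 satisfies

$$W_{mm}\le L^\alpha u_*^{1/2-\alpha}\le d,\qquad\text{where } d=\sqrt{u_*}/M .$$

Take $K=\eta\,(I+W/(sd))$. As $W$ is positive semidefinite, $\delta^\top W\delta\le d|\delta|_1^2$, so $\delta^\top K\delta\le\eta N(\delta)^2$. Moreover $W\preceq(sd/\eta)K$ and $\mathrm{tr}(K^{-1}W)\le Md/\eta$. By Lemma A.1 and (9), the conditional risk on these frequencies is at most

$$\|\Pi_{u_*}(x_\lambda-x^*)\|^2+\eta N(\delta)^2+\frac{su_*}{\eta^2Mn}.$$

We add the three ranges of frequencies. The terms in $N(\delta)^2$ are absorbed by the left side of (17), and

$$\mathbb E\|\hat x-x^*\|^2\le\|x_\lambda-x^*\|^2+C\frac{su_*}{Mn}.$$

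Since $u_*/M=A^{1/\alpha}LM^{1/\alpha-1}$, this proves (i). $\square$

**Proof of Theorem 2.3 (ii).** For $u\ge L$, let $\mathcal I(u)$ be the set of the $M$ largest integers not exceeding $u^{1/t}$. Since $u^{1/t}\ge2M$, each $j\in\mathcal I(u)$ satisfies $j>M$ and $2^{-t}u\le v_j\le u$.

*Case $\alpha\ge1$.* The dictionary $\{\psi_j:j\in\mathcal I(L)\}$ belongs to $\mathcal D$. Restrict $x^*$ to its $s$-sparse combinations. The problem becomes the estimation of an $s$-sparse vector of $\mathbb R^M$ in independent Gaussian noise with variances at least $\varsigma^2=2^{-t}L/n$. When all the variances equal $\varsigma^2$, the minimax quadratic risk is at least $c\,\varsigma^2s\log(eM/s)$ for an absolute constant $c>0$ [6, 15]. Adding noise cannot decrease it.

*Case $1/2\le\alpha<1$.* Let $u=LM^{1/\alpha}$ and $G=\lfloor M/s\rfloor$. Choose distinct indices $j_1,\dots,j_G$ in $\mathcal I(u)$, and split $\{1,\dots,M\}$ into $G$ groups of size at least $s$. For $m$ in group $g$, set

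$$x_m=\frac{\psi_m}{\sqrt2}+\frac{\psi_{j_g}}{\sqrt{2M}} .$$

Then $\|x_m\|\le1$, $\|x_\delta\|^2\ge|\delta|_2^2/2$ for all $\delta$, and $\sum_jv_j^\alpha x_m[j]^2\le L^\alpha/2+u^\alpha/(2M)=L^\alpha$. So this dictionary belongs to $\mathcal D$.

Let $x^*$ be uniform on the $2G$ points $\pm\theta\psi_{j_g}$, where $\theta^2=2^{-t}u/(10n)$. The sum $h$ of $s$ elements of group $g$ satisfies $\|h\|^2\le s$ and $\langle h,\psi_{j_g}\rangle^2=s^2/(2M)$. Projecting $x^*$ onto $h$ and using $G\ge M/(2s)$, we get

$$\inf_{|\lambda|_0\le s}\|x_\lambda-x^*\|^2\le\theta^2\Big(1-\frac s{2M}\Big)\le\theta^2\Big(1-\frac1{4G}\Big).$$

To bound the Bayes risk, set $Z_g=\sqrt{n/v_{j_g}}\,z_{j_g}$ and $\mu_g=\sqrt{n/v_{j_g}}\,\theta$, so that $\mu_g^2\le1/10$. The density of the mixture with respect to the law under $x^*=0$ is

$$\mathcal L=\frac1G\sum_ge^{-\mu_g^2/2}\cosh(\mu_gZ_g)\ge e^{-1/20}.$$

The posterior mean $\bar x$ has coordinates $\bar x[j_g]=\theta e^{-\mu_g^2/2}\sinh(\mu_gZ_g)/(G\mathcal L)$. Since $\mathbb E_0[e^{-\mu_g^2}\sinh^2(\mu_gZ_g)]=\sinh(\mu_g^2)$,

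$$\mathbb E\|\bar x\|^2=\mathbb E_0\big[\mathcal L\|\bar x\|^2\big]\le\frac{\theta^2}G\,e^{1/20}\sinh(1/10)\le\frac{\theta^2}{8G}.$$

The Bayes risk equals $\theta^2-\mathbb E\|\bar x\|^2$. Therefore

$$\mathcal R_s(\mathcal C)\ge\frac{\theta^2}{8G}\ge\frac{2^{-t}}{80}\,\frac{sLM^{1/\alpha-1}}n .$$

*Case $\alpha<1/2$.* For $j$ such that $v_j\ge L$, take $x_1=(\psi_1+(L/v_j)^{\alpha/2}\psi_j)/\sqrt2$, and $x_m=\psi_m/\sqrt2$ for $m\ge2$. This dictionary belongs to $\mathcal D$, and $\tau_1^2\ge L^{2\alpha}v_j^{1-2\alpha}/4$. By (7), its regret tends to infinity with $j$. $\square$

**Proof of Proposition 2.4.** Norms on the span of $\mathcal C$ are equivalent. So there is $c_0\in(0,1]$, depending only on the Gram matrix, such that $\max_k\langle x,x_k\rangle^2/\|x_k\|^2\ge c_0\|Px\|^2$ for all $x\in\mathcal X$. In particular,

$$\inf_{|\lambda|_0\le s}\|x_\lambda-x\|^2\le\|x\|^2-c_0\|Px\|^2 .$$

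Fix $m$. Take $x[j]$ proportional to $x_m[j]/(1+nb_j^2)$, normalized so that $\|x\|^2+n\|Fx\|^2=c_0/2$. Then $\|x\|\le1$, $\mu^2:=n\|Fx\|^2\le c_0/2$, and

$$\langle x,x_m\rangle^2=\frac{c_0}2\sum_j\frac{x_m[j]^2}{1+nb_j^2}.$$

Let $x^*$ be uniform on $\{x,-x\}$. The posterior mean is $x\tanh U$, where $U\sim\mathcal N(\pm\mu^2,\mu^2)$ given $x^*=\pm x$. We have $\mathbb E\tanh^2U\le\mu^2+\mu^4\le3c_0/4$. If $\hat x$ takes its values in the span of $\mathcal C$, then

$$\mathbb E\|\hat x-x^*\|^2=\|x\|^2+\mathbb E\big[\|\hat x\|^2-2\langle\hat x,Px\rangle\tanh U\big]\ge\|x\|^2-\frac{3c_0}4\|Px\|^2 .$$

The average regret is thus at least $\frac{c_0}4\|Px\|^2\ge\frac{c_0}4\langle x,x_m\rangle^2/\|x_m\|^2$, which proves the proposition. $\square$
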